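# Monotone Resilience to Crashes and Collusion in Large Systems: Three Colluders but Not Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bei, Chen and Zhang call a synchronous consensus protocol $(c,f)$-resilient if it tolerates $f$ crashes and no $c$ colluders can gain without endangering consensus. They observed that this property can be lost when $f$ decreases. We determine when the loss is avoidable in large systems. Suppose that there are at least three values, that colluders may enter false preferences, and that the number $n$ of agents is sufficiently large. Then a protocol that is $(c,g)$-resilient for every $g\le f$ exists if and only if $c\le3$ or $f\le2$. Our protocol is deterministic. The impossibility also covers randomized protocols that always terminate, and it holds in a stronger form: for $g\ge2$ and $n\ge2g+6$, no $(g+2,g)$-resilient protocol solves consensus under $g+1$ crashes.

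## 1 Introduction

A consensus protocol lets agents agree on one of their proposals although some of them crash. The crash bound $f$ for which it is configured is usually an overestimate. Classically this is harmless, since a protocol that tolerates $f$ crashes also tolerates fewer.

The situation changes when agents care which value is chosen. In the model of Bei, Chen and Zhang [1], colluders adopt any deviation that always preserves consensus and sometimes benefits one of them. That paper gives a deterministic $(2,f)$-resilient protocol and a randomized $(n-1,f)$-resilient one. It also shows that, on five agents, the randomized protocol is $(3,4)$-resilient but not $(3,2)$-resilient [1, Remark 6 and Section 3.3.1]. So the guarantee can disappear when the colluders know a better crash bound than the designer. It was not known whether another protocol could avoid this.

The following example shows the difficulty. Suppose that a protocol tolerates three crashes, and that four colluders know that at most two will occur. Any one of them can then fall silent whenever it likes. The other agents see at most three crashes and reach consensus, and one of its three partners survives to tell it the result. No consistency check can deter this. The protocol must therefore make a pretended crash *useless*, and we prove that it cannot.

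Three colluders are in a different position. The silent one may lose both partners, unless it knows that a crash has already occurred elsewhere. A protocol can exploit this by concealing the crash that would make the manipulation profitable.

We call a protocol *monotonically $(c,f)$-resilient* if it is $(c,g)$-resilient for all $g\le f$. As in [1], there are at least three values, false preferences are allowed, and randomized protocols must terminate for all outcomes of their coins. Our results are as follows.

- For every $f$ and all sufficiently large $n$, there is a deterministic monotonically $(3,f)$-resilient protocol. For $f\le2$, three can be replaced by any fixed $c$ (Theorem 2).
- For $g\ge2$ and $n\ge2g+6$, no protocol that tolerates $g+1$ crashes is $(g+2,g)$-resilient, even if it is randomized (Theorem 3(a)). Together, these two results give an exact threshold for large $n$ (Theorem 4).
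- Silence is necessary for three colluders. If $n\ge8$, $f\ge3$, and all live agents keep writing to all undecided live agents, as they do in [1], then monotone $(3,f)$-resilience is impossible (Theorem 3(b)).

### 1.1 Related work

The closest work is [1], which supplies the model and the question. We borrow three of its defenses: deciding an invalid value as a punishment, counting failures, and withholding the decision from agents that appear to have crashed. Its impossibility results alter the model, for example by giving colluders extra communication rounds. Ours uses only the ordinary rounds.

Halpern and Vilaça [6] drop the requirement that deviations preserve consensus. They rule out ex post equilibria for fair consensus, and they use secret sharing to obtain an equilibrium under suitable priors on failures. They also note that the dictatorship theorem of [1] must give way to Gibbard's random dictatorship theorem [4] when protocols are randomized. We follow that suggestion. Ranchal-Pedrosa and Gramoli [8] study crashes and coalitions under partial synchrony, with agents who prefer disagreement. To our knowledge, no earlier work constructs or rules out monotonically resilient protocols.

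Our protocol uses Shamir's secret sharing [9] and standard flooding [7]. Its notifications in decreasing order resemble the ordered commit messages of Cao et al. [2]. Our lower bound deletes messages one at a time, as in [1, 3, 6]. It works backward from the last round that matters, as Halpern and Teague [5] do for rational secret sharing.

**Paper organization.** Section 2 gives the model and a random dictatorship lemma. Section 3 presents the protocol, and Section 4 proves the impossibility results. Section 5 lists what remains open.

## 2 Modeling resilience under several crash bounds

### 2.1 System model

Agents $1,\dots,n$ communicate over private channels in synchronous rounds. In each round an agent first sends and then receives. A *failure pattern* $F$ is a set of *links* $(i,j,r)$ with $i\ne j$. A message that $i$ tries to send to $j$ in round $r$ arrives exactly when this link is in $F$. A receiver cannot distinguish a lost message from one that was not sent.

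If one of $i$'s outgoing links is missing in round $r$, then all of its outgoing links in later rounds are missing. Agent $i$ *crashes* in the first such round and does nothing after sending in it. It is *alive through* all earlier rounds. An agent is *faulty* if it crashes, and *correct* otherwise.

To *make $i$ correct* is to add all its outgoing links. To *stop $i$ after round $r$* is to delete its outgoing links in rounds after $r$. We write $F[i,r]$ for the resulting pattern.

The set $V$ of values is finite, with $|V|\ge3$. The *type* $\theta_i$ of agent $i$ is a strict order on $V$, and its best element is the agent's *top*. In a randomized protocol, each agent draws from a finite set in each round. An agent decides at most once, on an element of $V$ or on a punishment symbol $\top\notin V$.

A protocol *tolerates $f$ crashes* if the following hold for all types, all coins, and all patterns with at most $f$ faulty agents.

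- *Termination:* each correct agent decides.
- *Uniform Agreement:* all decisions are equal.
- *Validity:* each decision is the top of some agent.

### 2.2 Strategic manipulations and monotone resilience

The members of a coalition $C$ know each other's types and may replace their algorithms arbitrarily. The remaining agents are *honest*. When consensus is reached, a correct agent has a positive utility that increases with its preference for the decision. A faulty agent has utility $0$.

**Definition 1 (legal deviation).** A deviation is *$g$-legal* if, in every run with at most $g$ crashes, Termination and Uniform Agreement hold and all decisions lie in $V$. These conditions apply to the colluders too.

**Definition 2 (resilience [1]).** A deviation of $C$ is a *$g$-manipulation* if it is $g$-legal and raises the utility of some colluder, for some pattern with at most $g$ crashes and some type vector in which all colluders have the same top. A protocol is *$(c,g)$-resilient* if it tolerates $g$ crashes and no coalition of size at most $c$ has a $g$-manipulation.

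**Definition 3 (monotone resilience).** A protocol is *monotonically $(c,f)$-resilient* if it is $(c,g)$-resilient for every $0\le g\le f$.

**Remark 1 (on false types).** Running the protocol with a false type is treated as legal in [1, Remark 1 and the proof of Theorem 1]. Accordingly, Definition 1 does not measure Validity against the colluders' true types. This only strengthens our positive results. Our lower bound needs the convention in Lemma 1. The other deviations it uses satisfy Validity with respect to the true types.

**Remark 2 (on randomness).** For randomized protocols, legality must hold for all coins. A gain means a higher expected utility for some utility function consistent with the colluder's type.

### 2.3 Random dictatorship

Let $\mu(F,\theta)$ be the distribution of the decision when all agents follow the protocol. We use the following theorem.

**Proposition (Gibbard [4]).** *Consider a map from profiles of strict orders on a finite set of at least three alternatives to lotteries on that set. Suppose that no voter can raise its expected utility by misreporting, for any utility consistent with its order. Suppose also that Pareto-dominated alternatives always have probability zero. Then the map draws a voter from a fixed distribution and returns that voter's top.*

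The theorem does not apply directly to $\mu(F,\cdot)$, because faulty agents are indifferent to the outcome. We say that $\theta$ is *paired* for $F$ if there is an injection $\pi$ from faulty agents to correct agents with $\theta_d=\theta_{\pi(d)}$ for all faulty $d$.

**Lemma 1.** *Let $n\ge5$ and $g\ge2$, and let the protocol be $(2,g)$-resilient. For each $F$ with at most two faulty agents there are real weights $\omega_i(F)$, summing to $1$, such that for all paired $\theta$,*
$$\mu(F,\theta)(v)=\sum_{i\text{ has top }v}\omega_i(F).$$
*Two such patterns with the same function $\mu(F,\cdot)$ have the same weights. An agent whose type does not affect this function has weight $0$.*

**Proof.** Fix an injection $\pi$. It divides the agents into blocks: the pairs $\{d,\pi(d)\}$ and the remaining singletons. Regard each block as one voter whose members share a type. A joint misreport by a block is legal, and each block contains a correct agent, so no block gains by misreporting. By Validity, the decision is never Pareto-dominated. Hence the Proposition assigns a probability to each block.

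Fix types $\alpha,\beta$ with different tops. Let $m(S)$ be the probability of the top of $\alpha$ when the agents in $S$ have type $\alpha$ and the others have type $\beta$. Then a block $S$ has probability $m(S)$, and $m$ is additive over the blocks of any one injection. For a correct agent $e$ and a faulty agent $d$, put
$$\omega_e=m(\{e\}),\qquad \omega_d=m(\{d,e\})-m(\{e\}).$$

The second expression does not depend on $e$. Indeed, let $e'$ be another correct agent, and pair the other faulty agent, if any, with a third correct agent. Additivity gives
$$m(\{d,e\})+m(\{e'\})=m(\{d,e,e'\})=m(\{d,e'\})+m(\{e\}).$$
So each block's probability is the sum of its weights, which proves the formula. The last two claims follow because $\omega_i=m(\{i,e\})-m(\{e\})$ for every agent $i$ and every correct $e\ne i$. ∎

We write $\omega_S=\sum_{i\in S}\omega_i$.

## 3 A monotonically resilient consensus protocol

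Fix $c\ge3$, $f\ge1$ and $n\ge2f+2c+2$. We first give a protocol in which some agents hold private random *seeds*. Section 3.4 removes the randomness.

### 3.1 The protocol SealedFlags

Agents $1,\dots,f+1$ are *candidates*, and the others are *keepers*. With at most $f$ crashes and $c$ colluders, at least $c+1$ keepers are honest and correct.

Let $2^\lambda$ be the smallest power of two above $\max(n,|V|)$. Identify $V$ with a subset of the field of that size, and identify the keepers with distinct nonzero field elements.

To *deal* a secret, a candidate takes a polynomial $P$ of degree at most $c$ whose constant term is the secret. It sends the *share* $P(h)$ to each keeper $h$. The other coefficients come from a fresh part of its seed. Any $c+1$ shares determine the secret, while any $c$ shares are compatible with every secret.

The protocol has three components. A malformed or unscheduled message is treated as not received.

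**Component 1: epochs.** For $x=1,\dots,f+1$, epoch $x$ proceeds as follows.

1. *Deposit* (one round). Candidate $x$ deals its top.
2. *Flood* ($f+1$ rounds, called steps $1,\dots,f+1$). The *participants* are $x$ and the keepers. Each has a bit, initially $1$ for $x$ and $0$ for keepers. In every step, each participant sends its bit to every other keeper. A keeper that receives a $1$ sets its bit to $1$. A keeper whose final bit is $1$ *marks* $x$.
3. *Pings* (two rounds for each $y=f+1,f,\dots,x+1$, in this decreasing order). In the first round, $x$ sends a ping to $y$. In the second, $y$ deals the *flag* $(x,y)$, which is $0$ if the ping arrived and $1$ otherwise.

After its own epoch, a candidate sends nothing until the roll call below.

**Component 2: decision.** In the *roll call* round, each agent sends "present" to all keepers. Each keeper lists itself and the agents it heard from. In the final round, each keeper sends a *report* to the agents on its list, and to no others. The report contains its list, its marks and all shares it holds. A keeper counts its own report as received.

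Each agent now examines the reports it received. A dealing *opens to $s$* if at least $c+1$ of its shares are reported and they lie on a polynomial of degree at most $c$ with constant term $s$. A candidate $y$ is a *claimant* if the reports mark it and every flag $(i,y)$ with $i<y$ opens to $1$. The agent's *winner* is the largest claimant. The agent decides the value to which the winner's deposit opens, unless one of the checks below fails.

**Component 3: checks.** Suspicion arises in two ways.

- A keeper that does not hear from another participant in a flood round $\tau$ *suspects* that participant *as of round $\tau$*.
- An agent for which flag $(i,y)$ opens to $1$ suspects $i$ as of the round scheduled for $i$'s ping to $y$.

At the end of the final round, agent $h$ decides $\top$ in any of the following cases.

- **(C1)** The reports disagree on the marks, or a report lacks a share of one of a marked candidate's dealings, or the reported shares of some dealing lie on no polynomial of degree at most $c$. The same applies if there is no winner, or if its deposit does not open to an element of $V$.
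- **(C2)** $h$ is a keeper whose list has fewer than $n-f$ agents.
- **(C3)** In some flood, $h$ received $1$ from a participant in step $s$, heard from that participant in step $s+1$, and received $0$ from someone in step $s+1$.
- **(C4)** In some flood, $h$ received its first $1$ in a step $s\ge3$, and it heard from the same participants in steps $s-2$ and $s-1$.
- **(C5)** $h$ suspects some $j$ as of round $\tau$, and either $h$ heard from $j$ after round $\tau$ or some report lists $j$ as present.

### 3.2 Properties of SealedFlags

The following notions depend only on the failure pattern $F$. Candidate $i$ is a *pinger* of $y>i$ if the link for that ping is in $F$. A candidate with no pinger is *unpinged*.

For the flood of $x$, let $I_0=\{x\}$. Let $I_s$ consist of $I_{s-1}$ and all keepers that have a link from a member of $I_{s-1}$ in step $s$. Call $x$ *certified* if $I_{f+1}$ contains all keepers. A candidate alive through step $1$ of its flood is certified. A certified candidate has a link in step $1$, so it is alive through its deposit.

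**Lemma 2.** *Suppose that at most $f$ agents crash.*

*(a) If $x$ is not certified, all members of $I_{f+1}$ crash before its flood ends.*

*(b) The smallest pinger of any candidate is certified and unpinged.*

*(c) Some candidate is certified and unpinged.*

**Proof.** (a) In some step $s$ nobody crashes. If a member of $I_{s-1}$ is alive through that step, then $x$ is certified. Otherwise all members have already crashed, and $I_{f+1}=I_{s-1}$.

(b) Let $i$ be the smallest pinger of $y$. It is alive through its own flood, so it is certified. Pings go out in decreasing order, so a pinger of $i$ would be a smaller pinger of $y$.

(c) Some candidate is correct, and hence certified. If it has a pinger, apply (b). ∎

Let $w(F)$ be the largest candidate that is certified and unpinged.

**Lemma 3.** *If all agents are honest and at most $f$ crash, then every agent alive through the final round decides the top of $w(F)$.*

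**Proof.** Such an agent receives the reports of all correct keepers. A keeper alive through step $s$ has bit $1$ after that step exactly when it lies in $I_s$. By Lemma 2(a), every report therefore marks exactly the certified candidates. These candidates completed all their dealings. So the claimants are the certified unpinged candidates, and (C1) does not apply. Neither does (C2).

For (C3), a participant heard in step $s+1$ delivered all its messages in step $s$. If they carried $1$, nobody sends $0$ in step $s+1$.

For (C4), suppose that $h$ receives its first $1$ from $k$ in step $s\ge3$. Then $k$ sent $0$ in step $s-1$, and it received $1$ in that step from some $u$. Agent $h$ heard from $u$ in step $s-2$ but not in step $s-1$.

For (C5), an agent suspected as of round $\tau$ has really crashed by round $\tau$. ∎

### 3.3 Proof of resilience

Fix $g\le f$, a coalition $C$ with $|C|\le c$, and a $g$-legal deviation of $C$. Assume that
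$$|C|\le3\quad\text{or}\quad g\le1\quad\text{or}\quad g=f. \tag{$*$}$$
In this subsection a *run* is a run of this deviation with at most $g$ crashes. Thus nobody decides $\top$ in any run. When we modify a run, all types, seeds and coins stay fixed unless we say otherwise.

Every honest correct agent receives the reports of all honest correct keepers. If $c+1$ of these keepers hold shares of a dealing, then by (C1) the dealing opens to the secret that those shares determine. We use this fact throughout.

A run is *settled* if no faulty agent has an outgoing link in the roll call. We can *settle* any run by making correct each agent that has such a link. This changes nothing before the roll call.

The first lemma describes the risk of being suspected.

**Lemma 4.** *Suppose that, in a settled run, an honest correct agent $h$ suspects a correct agent $j$. Then:*

*(a) $j\in C$ and $g<f$;*

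*(b) if $j$ is the only correct colluder, then $h$'s winner is a colluder.*

**Proof.** By (C5), $j$ sends "present" to no honest correct keeper. In particular, $j\in C$.

Suppose that $g=f$, and choose an honest correct keeper $h'$. Stop further agents other than $j$ and $h'$ just before the roll call, until exactly $f$ agents are faulty. This does not change what $j$ sends in the roll call. So $h'$ lists at most $n-f-1$ agents and decides $\top$ by (C2), a contradiction.

For (b), note that $j$ receives no report from any other agent. Suppose that $h$'s winner $x$ is honest. Give $x$ a different top, and change its deposit polynomial so that the colluders' shares stay the same. Then every colluder receives the same messages as before, so $j$ makes the same decision. The marks and flags are unchanged, so $h$ decides the new top of $x$. One of the two runs violates Termination or Uniform Agreement. ∎

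The next lemma shows that colluders cannot spread a $1$ further than the honest flood would.

**Lemma 5.** *Suppose that $|C|\le3$ or $g=f$. In any run and any flood, an honest keeper $h\notin I_s$ that is alive through step $s$ receives no $1$ in step $s$.*

**Proof.** Choose a counterexample with $s$ smallest over all runs, in the flood of a candidate $x$. We may make $h$ correct. By minimality, $h$ receives its first $1$ in step $s$. The sender $k$ lies outside $I_{s-1}$, so it is a keeper, and by minimality it is a colluder. Since $h\notin I_s$, each member of $I_{q-1}$ crashes by step $q$, for every $1\le q\le s$. In particular, $x$ is faulty.

*Case 1: $s\le2$, or $I_{s-3}$ contains no colluder, or all colluders are participants.*

Delete the link from $x$ to $h$ in the deposit round, and all later outgoing links of $x$. We claim that for $0\le q\le s-2$, the following agents have received the same messages as before through step $q$, apart from $h$'s missing share:

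- the participants outside $I_q$;
- the colluders that are not participants.

The claim holds for $q=0$, and we proceed by induction. A participant outside $I_q$ has no link from $I_{q-1}$ in step $q$. If a colluding non-participant exists, then $I_{q-1}\subseteq I_{s-3}$ consists of honest agents, which send it nothing. All other senders behave as before, because honest non-participants are silent and $h$'s bit does not depend on its share. This proves the claim.

If $s\ge2$, then $k$ has no link from $I_{s-2}$ in step $s-1$. So for every $s$, agent $k$ enters step $s$ in the same state as before, and it again sends $1$ to $h$. Now $h$ marks $x$ but lacks a share of its deposit, and (C1) applies. This is a contradiction.

*Case 2: $s\ge3$, some colluder lies in $I_{s-3}$, and some colluder is not a participant.*

Make two changes, neither of which adds a faulty agent.

1. For each agent that crashes in step $s-2$, delete its links in that step to $h$ and to the members of $I_{s-2}$.
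2. For each participant alive through step $s-2$, add its link to $h$ in step $s-1$.

All members of $I_{s-3}$ crash by step $s-2$. In the new pattern, the sets $I_q$ therefore stop growing at $I_{s-3}$. By minimality, $h$ still receives no $1$ before step $s$.

The first change affects only $h$ and the members of the original $I_{s-2}$. Agent $h$ still sends $0$ in step $s-1$, and those members have no link to $k$ in that step. So $k$ again sends $1$ to $h$ in step $s$.

By (C4), $h$ hears from different participants in steps $s-2$ and $s-1$. By (C5), this means that some participant $j$ is heard in step $s-2$ but not in step $s-1$, and that $j\ne k$. By the first change, $j$ is alive through step $s-2$, so $j\notin I_{s-3}$. By the second change, $j$ withheld its message, so it is a colluder.

The agents $j$ and $k$ differ from the two colluders that define this case. Hence $|C|\ge4$, and so $g=f$. Make $j$ correct and settle the run. Then $h$ still suspects $j$, contradicting Lemma 4(a). ∎

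For the next two lemmas, fix a run with pattern $F$ in which $w=w(F)$ is honest. Let $W$ be the set of honest correct keepers in this run, and fix $h\in W$. Since $w$ is unpinged, all smaller candidates are faulty.

**Lemma 6.** *No candidate $y>w$ is a claimant for $h$.*

**Proof.** Suppose that $y>w$ is a claimant. If $y$ is unpinged, then it is not certified, by the choice of $w$. Both $y$ and $w$ are then faulty, so $g\ge2$, and Lemma 5 applies by $(*)$. But $h$ marks $y$, although $h\notin I_{f+1}$ by Lemma 2(a). This is a contradiction, so $y$ has a pinger.

Let $i$ be any pinger of $y$, and let $t$ be the round of that ping. All members of $W$ hold shares of flag $(i,y)$, and these shares determine the secret $1$. Make $i$ correct. This does not change what $y$ receives through round $t$, so $W$ gets the same shares in round $t+1$. In every continuation after round $t+1$ in which $W$ stays correct, each honest correct agent therefore suspects $i$ as of round $t$. After settling, Lemma 4(a) gives $i\in C$ and $g<f$.

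It follows that $w$ is not a pinger of $y$, so $w$ is faulty. Now let $i$ be the smallest pinger of $y$. Lemma 2(b) gives $i\le w$, and hence $i<w$. So $i$ is faulty too. Thus $2\le g<f$, and $|C|\le3$ by $(*)$.

Starting from $F$, make $i$ and $w$ correct, stop all other colluders after round $t+1$, and settle. This removes at least two crashes and adds at most two. Since $w$ is certified in $F$, it was already alive through round $t+1$. So the new run is one of the continuations described above, and $w$ suspects $i$ as of round $t$.

The ping from $i$ to $w$ is scheduled after round $t$, so by (C5) it does not arrive. The links for all other pings to $w$ are still missing. Thus $w$ is a claimant. Each colluding candidate above $w$ stops before its deposit, so by (C1) it is not marked. Hence $w$'s winner is honest, while $i$ is the only correct colluder. This contradicts Lemma 4(b). ∎

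**Lemma 7.** *Keeper $h$ marks $w$.*

**Proof.** Suppose not. Then $w$ crashes in step $1$ of its flood, so it is a pinger of nobody. Some candidate is correct, and it is certified and larger than $w$.

Let $y$ be the smallest certified candidate above $w$. By the choice of $w$, it has a pinger. Let $i$ be its smallest pinger. By Lemma 2(b), $i$ is certified and unpinged, so $i<w$. Every candidate below $y$ is faulty: we have seen this for those up to $w$, and the others are not certified. In particular, $g\ge2$.

*Finding a suspect.* Consider the flood of $w$. If a keeper enters $I_s$ at step $s\ge2$ through a link from $u$, then $u$ entered at step $s-1$. Otherwise $u$, being alive through step $s-1$, would have reached that keeper earlier. Since $w$ is certified, there are therefore distinct agents $w=u_0,u_1,\dots,u_\ell=h$ with a link from $u_{s-1}$ to $u_s$ in each step $s\le\ell$.

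Agent $u_0$ tries to send $1$ to $h$ in step $1$. Agent $u_{\ell-1}$ does not try to do so in step $\ell$, since that message would arrive. So for some $1\le s<\ell$, agent $u=u_{s-1}$ tries to send $1$ to $h$ in step $s$, while $k=u_s$ does not try in step $s+1$. The message from $u$ is lost, so $u$ is faulty.

Make $u$ and $k$ correct, and settle. This does not change what $k$ receives through step $s$. Now $h$ receives $1$ from $u$ in step $s$, and no $1$ from $k$ in step $s+1$. By (C3), $h$ does not hear from some $j\in\{u,k\}$ in step $s+1$. Let $\tau$ be the round of that step. Lemma 4(a) gives $j\in C$ and $g<f$, so $|C|\le3$. Since $w$ is honest, $j$ is a keeper.

*Saving a second crash.* We distinguish two cases.

- *Some candidate below $y$ is a colluder.* That candidate is faulty in $F$. It differs from $u$, which is either $w$ or a keeper. So at most $g-2$ honest agents are now faulty. In this case $w$ is a claimant, since $h$ marks it and all its flags are $1$.

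- *All candidates below $y$ are honest.* Make $i$ correct as well. Again at most $g-2$ honest agents are faulty. Before the roll call, the only additional messages are pings from $i$ to candidates below $y$. These pings may change some flags from $1$ to $0$. Change the polynomials of those flags so that the colluders' shares stay the same. The colluders then behave as before through round $\tau$, so $h$ still suspects $j$. In this case $i$ is a claimant, since it is honest, correct and unpinged. All candidates from $i$ to $w$ are honest.

*Isolating the suspect.* In either case, stop all colluders other than $j$ after round $\tau$. The run is settled and has at most $g$ crashes. The claimant found above remains a claimant. Each colluding candidate above $w$ stops before its deposit, so it is not marked. Hence $h$'s winner is honest, contradicting Lemma 4(b). ∎

**Theorem 1.** *Let $c\ge3$, $f\ge1$ and $n\ge2f+2c+2$. With uniformly random seeds, and in the sense of Remark 2, SealedFlags is $(3,g)$-resilient for every $g\le f$. It is also $(c,g)$-resilient for $g\in\{0,1,f\}$.*

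**Proof.** By Lemma 3, the protocol tolerates $f$ crashes and decides the top of $w=w(F)$. Consider a $g$-legal deviation satisfying $(*)$, by colluders with a common top. If $w$ is a colluder, they obtain that top without deviating.

If $w$ is honest, it deals $1$ for all its flags. By Lemmas 6 and 7, it is the winner of every honest correct keeper in the deviating run. Its deposit opens to its top, so the decision is unchanged. ∎

### 3.4 A deterministic protocol

The proof used no probabilities. It needed only that every seed of an honest candidate is possible. The private types of other agents can supply this uncertainty.

**Theorem 2.** *Let $c\ge3$ and $f\ge1$, and suppose that*
$$n\ \ge\ f+1+c\lambda(f+1)^2(f+c+1),\qquad\lambda=\lceil\log_2(\max(n,|V|)+1)\rceil.$$
*Then one deterministic protocol is $(3,g)$-resilient for every $g\le f$ and $(c,g)$-resilient for $g\in\{0,1,f\}$.*

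**Proof.** The seeds have at most $c\lambda(f+1)^2$ bits in total. Assign a group of $f+c+1$ keepers to each bit, with all groups disjoint. A keeper's *preference bit* records whether its worst value precedes its second-worst value in a fixed enumeration of $V$.

Add an initial round in which each group member sends its preference bit to the candidate that its group serves, and to nobody else. The candidate takes the parity of the bits received from a group as the corresponding seed bit.

Lemma 3 holds for all seeds. Section 3.3 changes seeds only in Lemmas 4 and 7, and only those of honest candidates. Each group contains an honest correct keeper. Exchanging that keeper's two worst values flips one seed bit and has no other effect. So each required change of seeds can be made by changing honest types, and legality covers all types. None of the changes to failure patterns in Section 3.3 affects the initial round. The proof of Theorem 1 therefore applies. ∎

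**Protocol complexity.** The deterministic protocol takes $2(f+1)^2+3$ rounds. Its messages and local computations have polynomial size, and it uses no hardness assumptions. For $c=3$, the required number of agents is $O(f^3\log(f|V|))$.

## 4 Impossibility of resisting four colluders under all crash bounds

Call a protocol *talkative* if, in every round of every honest run within its crash bound, each agent that has not crashed sends a message to each agent that has neither crashed nor decided. In this section we assume one of two hypotheses and derive a contradiction.

- **(H1)** For some $g\ge2$, the protocol tolerates $g+1$ crashes and is $(g+2,g)$-resilient. Put $p=g+1$.
- **(H2)** The protocol is talkative, tolerates three crashes, and is both $(3,1)$-resilient and $(3,2)$-resilient. Put $p=2$.

In both cases we assume $n\ge2p+4$, so Lemma 1 applies.

For patterns $F$ and $F'$, write $F\to_jF'$ if the following conditions hold.

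1. $F$ has at most two faulty agents.
2. $F'$ is obtained from $F$ by deleting outgoing links of $j$.
3. If $F$ has two faulty agents, then some link $(d,j,q)$ is missing from $F$, and all deleted links belong to rounds after $q$.

The third condition is needed only for (H2).

**Lemma 8.** *Let $F\to_jF'$. Suppose that in $\theta$ there are $p$ agents other than $j$ that are correct in $F$ and have the same top as $j$. Suppose also that one of them ranks $v$ last. Then $\mu(F',\theta)(v)\ge\mu(F,\theta)(v)$.*

**Proof.** Assume $F'\ne F$, and call the $p$ agents *partners*. They and $j$ deviate as follows. Agent $j$ follows the protocol but simulates the crash that it has in $F'$. The partners follow the protocol and also send their decisions to $j$. If $j$ has not decided before its simulated crash, it adopts the first decision that a partner sends it.

Apart from these extra messages, each resulting run is an honest run with at most one additional crash. So the deviation is legal if the protocol tolerates the additional crash and some partner is always correct. Under (H1), it is therefore $g$-legal. Under (H2) it is $1$-legal, which suffices when $F$ has at most one faulty agent.

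If (H2) holds and $F$ has two faulty agents, let $j$ simulate its crash only when it receives nothing from $d$ in round $q$. The simulated crash comes after that round, and the condition always holds under $F$. Whenever the condition holds, talkativeness implies that $j$ has already decided or that $d$ has crashed. In the latter case at most one partner crashes, because $d$ is not a partner. So this deviation is $2$-legal.

Under $F$, the deviation replaces $\mu(F,\theta)$ by $\mu(F',\theta)$. Suppose that this lowers the probability of $v$. Then the partner that ranks $v$ last gains, provided its utilities for the other values are close enough to each other. This contradicts resilience. ∎

**Corollary 9.** *Let $F\to_jF'$, where $F'$ has at most two faulty agents. Let $S$ be $\{e\}$ or $\{i,e\}$, where $e$ is correct in $F'$ and $j\notin S$. Then $\omega_S(F')\ge\omega_S(F)$.*

**Proof.** Give the agents in $S$ a common type with top $v$. Give all other agents a common type that ranks $v$ last. At least $n-5\ge p\ge2$ agents outside $S\cup\{j\}$ are correct in both patterns. So this type vector is paired for both, and Lemmas 1 and 8 apply. ∎

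**Theorem 3.** *The following hold for deterministic and randomized protocols.*

*(a) If $g\ge2$ and $n\ge2g+6$, no protocol that tolerates $g+1$ crashes is $(g+2,g)$-resilient.*

*(b) If $n\ge8$, no talkative protocol that tolerates three crashes is both $(3,1)$-resilient and $(3,2)$-resilient.*

**Proof.** Assume (H1) or (H2). We will find a message whose loss moves weight between two agents other than its receiver. Stopping the receiver will then force the probabilities of three values to sum to more than $1$.

*Step 1: the last round in which a single crash matters.* Let $\omega^0$ be the weight vector of the failure-free pattern. Call a pattern *effective* if it has exactly one faulty agent and its weight vector differs from $\omega^0$. Effective patterns exist, because an agent with positive weight in $\omega^0$ has weight $0$ when it is silent from the start.

For each tolerated pattern $F$, there is a round $T(F)$ by which all correct agents decide, for all types and coins. This follows from König's lemma, since there are finitely many type vectors and finitely many coin outcomes per round. Crashes after $T(F)$ do not change the decision. Hence the crash rounds of effective patterns are bounded.

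Let $r$ be the largest such round. Let $B$ be maximal under inclusion among effective patterns with crash round $r$, and let $d$ be its faulty agent. Choose a missing link $(d,j,r)$, and add it to obtain a pattern $A$. In $A$, agent $d$ crashes in round $r$ or $r+1$. By the choice of $r$ and $B$,
$$\omega(A)=\omega^0\ne\omega(B).$$

Now let $H$ be any pattern whose faulty agents are $d$ and one other agent $i$ that is alive through round $r$. Making $d$ correct gives a pattern $H'$ with $H'\to_dH$. By the choice of $r$, we have $\omega(H')=\omega^0$. So Corollary 9 gives
$$\omega_S(H)\ge\omega^0_S\quad\text{for }S=\{e\}\text{ and }S=\{i,e\},\text{ where }e\text{ is correct in }H. \tag{1}$$

*Step 2: stopping $j$ restores the original weights.* Let $H=A[j,r]$. Since $A\to_jH$, we have $\omega_S(H)\ge\omega^0_S$ for $S=\{d,e\}$ and every correct $e$. By (1), the same inequality holds for $S=\{j,e\}$ and $S=\{e\}$.

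Partition the agents into $\{d,e\}$, $\{j,e'\}$ and singletons. Both weight vectors sum to $1$, so equality holds on every part. Each correct agent is a singleton in some such partition. Hence $\omega(H)=\omega^0$.

No correct agent can distinguish $A[j,r]$ from $B[j,r]$. Therefore $\omega(B[j,r])=\omega^0$.

*Step 3: a message that moves weight between $j$ and $d$.* Choose $T\ge\max(r,T(B))$, so that $\omega(B[j,T])=\omega(B)$. Pass from $B[j,T]$ to $B[j,r]$ by deleting the outgoing links of $j$ one at a time, latest round first.

Each pattern $G$ in this sequence satisfies $G\to_jB[j,r]$, because $(d,j,r)$ is missing. Corollary 9 and Step 2 give $\omega_e(G)\le\omega^0_e$ for every correct $e$. Together with (1), this gives
$$\omega_e(G)=\omega^0_e\quad\text{for all }e\notin\{d,j\}. \tag{2}$$

The two ends of the sequence have different weights. So there are consecutive patterns $G$ and $G'=G\setminus\{(j,k,t)\}$ with $t>r$ and $\omega(G)\ne\omega(G')$. Here $k\ne d$, because $d$ has already crashed. By (2), only the weights of $d$ and $j$ differ. Corollary 9, applied to $G\to_jG'$ and $S=\{d,e\}$, shows that
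$$\omega_d(G')=\omega_d(G)+\varepsilon\quad\text{for some }\varepsilon>0.$$

*Step 4: stopping $k$.* Choose distinct values $x,y,z$. Since $n\ge2p+4$, we can partition the agents and choose $\theta$ as follows.

- $X$ consists of $d$ and one other agent. They have a common type with top $x$.
- $Y$ consists of $j$ and $p$ other agents. They have a common type with top $y$ that ranks $z$ last.
- $Z$ consists of $k$ and at least $p$ other agents, all with top $z$. One of the others ranks $x$ last, another ranks $y$ last, and $k$ has the type of one of them.

This type vector is paired for $G$, $G'$ and $B[k,t]$.

The patterns $G[k,t]$ and $G'[k,t]$ have three faulty agents, so the protocol solves consensus under both. No correct agent can distinguish them. Let $\nu$ be their common decision distribution under $\theta$.

The links $(d,k,r+1)$ and $(d,j,r)$ are missing throughout, and $t\ge r+1$. Hence
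$$G'\to_kG'[k,t],\qquad G\to_kG[k,t],\qquad B[k,t]\to_jG[k,t].$$
Apply Lemma 8 to these three relations, with $v=x$, $v=y$ and $v=z$ respectively. Take the partners from $Z$ in the first two cases and from $Y$ in the third. Using (1) and (2), we obtain
$$\begin{aligned}
\nu(x)&\ge\omega_X(G')=\omega_X(G)+\varepsilon,\\
\nu(y)&\ge\omega_Y(G),\\
\nu(z)&\ge\omega_Z(B[k,t])\ge\omega^0_Z=\omega_Z(G).
\end{aligned}$$
Thus $\nu(x)+\nu(y)+\nu(z)\ge1+\varepsilon$, a contradiction. ∎

**Theorem 4.** *Fix $c,f\ge1$ and a finite set $V$ with $|V|\ge3$. For all sufficiently large $n$, a monotonically $(c,f)$-resilient protocol exists if and only if $c\le3$ or $f\le2$. When one exists, it can be chosen deterministic.*

**Proof.** If $c\le3$, apply Theorem 2 with parameter $3$. If $c>3$ and $f\le2$, apply it with parameter $c$, noting that every $g\le f$ lies in $\{0,1,f\}$. If $c\ge4$ and $f\ge3$, such a protocol would tolerate three crashes and be $(4,2)$-resilient. Theorem 3(a) excludes this for $n\ge10$. ∎

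## 5 Conclusion and future directions

In large systems with $f\ge3$, three is the largest coalition size that one protocol can resist under every crash bound up to $f$. Theorem 3(a) also explains the failure count used in [1], which destroys consensus when too many crashes are seen. For $g\ge2$ and $n\ge2g+6$, every $(g+2,g)$-resilient protocol must fail in some honest run with $g+1$ crashes.

Three questions remain open.

1. Our protocol needs many agents. What is the threshold when $n$ is close to $f$?
2. Fix a single bound $g\ge3$ and a protocol tolerance $f>g$. For large $n$, we show that three colluders can be resisted and that $g+2$ cannot. What happens in between?
3. The lower bound needs a last round in which a crash matters. Can a protocol that terminates only with probability one avoid it?
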